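# On the Runtime of Channel Simulation for Restricted Boltzmann Machines with Small KL Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restricted Boltzmann machines (RBMs) are the standard witnesses for the computational hardness of channel simulation. Yet Flamich and Wells showed that an RBM, like any target with an accessible unnormalised density, can be simulated to error $\epsilon$ from about $\exp_2(D_{\mathrm{KL}}/\epsilon)$ uniform proposals. We ask whether an encoder that knows the RBM's parameters must also pay the factor $1/\epsilon$ in the exponent. The answer depends on which units the divergence counts. If it counts only the visible units, then under the randomised strong exponential time hypothesis the exponent is optimal, including its leading constant. If the divergence $D$ also counts the hidden units, then $\epsilon$ disappears. We construct in polynomial time a proposal from which the RBM has Rényi $\infty$-divergence $O(D+1)$, with no assumption on the weights or biases. This gives exact sampling in expected time $2^{O(D)}$ times a polynomial, and a fixed-runtime channel simulation protocol with logarithmic redundancy.

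## I. Introduction

In channel simulation, Alice holds a target distribution $Q$ and wants Bob to obtain a sample from it. They share a sequence of independent samples from a coding distribution $P$, and with its help a message of roughly $D_{\mathrm{KL}}[Q\|P]$ bits suffices [1]. This makes channel simulation attractive for compression with generative models. The main obstacle is the time Alice needs to find her message.

Two kinds of result describe this obstacle. The first concerns selection samplers, which inspect shared samples and return one of them. Exact selection takes at least $\exp_2(D_\infty[Q\|P])$ samples on average [2]. Flamich and Wells [3] showed that $\exp_2((D_{\mathrm{KL}}[Q\|P]+2)/\epsilon)$ samples suffice for total variation error $\epsilon$. A lower bound of Block and Polyanskiy [4] shows that selection samplers cannot avoid the factor $1/\epsilon$; see [5] for recent refinements. The second kind concerns arbitrary algorithms. Building on [6], [7], Flamich and Wells ruled out runtimes polynomial in $D_\infty[Q\|P]$ when $Q$ is an RBM and $P$ is uniform, unless $RP=NP$.

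Read together, the two results of [3] raise a question: *how long does it take to simulate an RBM, as a function of its KL divergence from the uniform distribution?* A small KL divergence allows a small amount of probability to sit on states that uniform proposals almost never find. We need to decide whether an RBM can hide a hard problem there.

*Contributions.* Let $D_{\mathrm{vis}}$ be the KL divergence of the visible units from the uniform distribution, and let $D$ be that of all the units. Suppressing factors polynomial in the input size:

1. We show that $\epsilon$-approximate sampling requires time $\exp_2((1-o(1))D_{\mathrm{vis}}/\epsilon)$ under the randomised strong exponential time hypothesis. Thus the exponent in [3] is optimal among all algorithms.
2. Our main result is a polynomial-time construction of a proposal from which the RBM has $\infty$-divergence $O(D+1)$. Consequently, every RBM can be sampled *exactly* in expected time $2^{O(D)}$, without knowing $D$ or the normalising constant. The randomised exponential time hypothesis excludes $2^{o(D)}$.
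3. We show how to encode an $\epsilon$-approximate sample of the $M$ visible units using $D_{\mathrm{vis}}+O(\log M)$ bits on average, in fixed time $2^{O(D)}\,\mathrm{poly}(\ln(1/\epsilon))$.

## II. Background

*Notation.* Divergences are in bits, $\exp_2(x)=2^x$, and $D_\infty[Q\|P]=\log_2\max_x Q(x)/P(x)$. A sample is $\epsilon$-approximate if its law is within $\epsilon$ of the target in total variation. For a nonnegative vector $\delta$, we write $|\delta|$ for the sum of its entries. For matrices, $\preceq$ is the semidefinite order, $\circ$ is the entrywise product, and $J_R$ is the principal submatrix of $J$ indexed by $R$.

**Definition II.1** (RBM). Let $M\ge2$ and $\theta=(a,b,A)$, with $a,b\in\mathbb R^M$ and $A\in\mathbb R^{M\times M}$. The joint law of the visible units $z\in\{0,1\}^M$ and the hidden units $h\in\{0,1\}^M$ is
$$\bar Q(z,h)\propto\exp(a^\top z+h^\top Az+b^\top h).$$
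We write $Q$ for the law of $z$, and $P,\bar P$ for the corresponding uniform laws. We set
$$D_{\mathrm{vis}}=D_{\mathrm{KL}}[Q\|P],\qquad D=D_{\mathrm{KL}}[\bar Q\|\bar P].$$

Layers of unequal size can be padded with isolated, unbiased units, which changes neither divergence. Summing out $h$ contributes a factor $1+e^{b_j+(Az)_j}$ for each hidden unit, so $Q$ is easy to evaluate up to normalisation. We call $b_j+(Az)_j$ the *input* of hidden unit $j$.

*Spin form.* Put $n=2M$ and $\sigma=2(z,h)-1\in\{\pm1\}^n$. Then $\bar Q=w/Z$, where $Z=\sum_\sigma w(\sigma)$ and, for a suitable vector $g$,
$$w(\sigma)=\exp\big(\tfrac12\sigma^\top J\sigma+g^\top\sigma\big),\qquad J=\frac14\begin{pmatrix}0&A^\top\\A&0\end{pmatrix}.$$
Negating one layer turns $J$ into $-J$. Hence, for every set of units $R$ and every diagonal matrix $\Delta$,
$$J_R\preceq\Delta\iff -J_R\preceq\Delta. \tag{1}$$

*Model of computation.* The parameters are rational, with total bit length $|\theta|\ge M$. As is usual for exact sampling, arithmetic, $\exp$, $\ln$ and uniform random draws have unit cost in our algorithms.

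The lower bounds use the randomised forms of two standard hypotheses [8], [9].

- ETH: for some $\eta>0$, 3-SAT with $\nu$ variables and $c$ clauses has no bounded-error algorithm with runtime $O(2^{\eta(\nu+c)})$. By the sparsification lemma, this is equivalent to the usual formulation.
- SETH: for every $\eta>0$ there is a $k$ such that $k$-SAT with $\nu$ variables has no bounded-error algorithm with runtime $O(2^{(1-\eta)\nu})$.

*A\* coding.* Suppose that a target has density $r\le r_{\max}$ with respect to the law of the shared samples $X_1,X_2,\dots$. A\* coding [10], also known as the Poisson functional representation [1], returns an index $N$ such that $X_N$ follows the target. The number of samples it inspects is geometric with mean $r_{\max}$ [11]. Moreover [1], [12],
$$\mathbb E[N\mid X_N=x]\le1+r(x). \tag{2}$$

*Earlier samplers for Boltzmann machines.* Existing guarantees restrict the interactions. Examples are a spectral condition on $J$ [13] and positivity conditions on the weights [14]. The closest work is that of Koehler, Lee and Risteski [15]. They sample approximately when the spectrum of $J$ lies in an interval of length less than one, apart from some outliers. Their runtime is $(n\|J\|)^{O(k+1)}$ for $k$ positive outliers, times a factor exponential in the total magnitude of the negative ones. An RBM made of $k$ strongly coupled pairs can have $D\le k$ and $k$ arbitrarily large outliers of each sign, so their bound does not give ours. To our knowledge, the best previous bound in terms of $D$ alone is $\exp_2(O((D+1)/\epsilon))$, from selection sampling.

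## III. Why Count the Hidden Units?

By the chain rule,
$$D=D_{\mathrm{vis}}+\sum_{j=1}^M\big(1-\mathbb H[h_j\mid z]\big).$$
So $D$ charges each hidden unit at most one extra bit, according to how predictable it is from the visible layer.

This charge does not help a selection sampler. Fix $p\in(0,1)$, give one hidden unit the input $t-\beta\sum_i(1-z_i)$ with $e^t=2^Mp/(1-p)$, and set all other parameters to zero. For large $\beta$, we have $Q(1,\dots,1)\ge p$ and $D\le1+pM$.

With $p=1/M$, we get $D\le2$ and $D_\infty[Q\|P]\ge M-\log_2M$. With $p=2\epsilon$, an $\epsilon$-approximate sampler must return $(1,\dots,1)$ with probability at least $\epsilon$. If it selects among uniform proposals, it must inspect at least $\epsilon2^M\ge\epsilon\exp_2((D-1)/(2\epsilon))$ of them on average.

An algorithm that reads $\theta$ has no difficulty with this example, since it can branch on the exceptional unit. In general, $D$ bounds the number of exceptional units. Define
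$$\ell_i=g_i+(J\sigma)_i,\qquad m_i=\tanh\ell_i,\qquad v_i=1-m_i^2,\qquad\tau_i=\mathbb E_{\bar Q}[m_i^2].$$
Given one layer, the spins $\sigma_i$ in the other are independent, with means $m_i$ and variances $v_i$. By the chain rule and Pinsker's inequality, $D\ln2\ge\frac12\sum_i\tau_i$, where the sum runs over either layer. Adding the two bounds gives
$$\sum_{i=1}^n\tau_i\le4D\ln2\le3D. \tag{3}$$
We call unit $i$ *heavy* if $\tau_i>1/20$, and *light* otherwise. There are at most $60D$ heavy units.

Lightness is only an average property, so it might seem to say nothing about rare states. However, conditioning on some units changes only the biases of the others and leaves their interactions intact. In Section V, we show that the interactions among light units are tractable under *every* choice of biases.

## IV. Sharpening a Result of Flamich and Wells

Given $d\ge D_{\mathrm{vis}}$, the sampler of [3] is $\epsilon$-approximate and runs in time $\exp_2((d+2)/\epsilon)\,\mathrm{poly}(|\theta|)$. We first show that its exponent cannot be improved. The reduction combines two familiar devices: hidden units that detect a single pattern [16], and a hard phase weighed against an easy one, as in [17].

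**Theorem IV.1.** *Fix $\epsilon\in(0,1)$. Consider algorithms that receive $\theta$ and a number $d$, and return an $\epsilon$-approximate sample from $Q$.*

1. *Assume SETH and let $\eta\in(0,1)$. No such algorithm works for all inputs with $d\ge D_{\mathrm{vis}}$ in expected time $\exp_2((1-\eta)d/\epsilon)\,\mathrm{poly}(|\theta|)$.*
2. *Assume ETH. For some $\eta>0$, no such algorithm works for all inputs with $d\ge D$ in expected time $\exp_2(\eta d)\,\mathrm{poly}(|\theta|)$.*

*Proof.* Take a $k$-CNF formula with $\nu$ variables and $c$ distinct clauses. The visible units are an assignment $x\in\{0,1\}^\nu$ and a switch $z_0$.

For each clause, and each assignment $\alpha$ to its variables that satisfies it, add a hidden unit with input $\beta(1-2\,\mathrm{dist})$. Here $\mathrm{dist}$ is the Hamming distance between $(1,\alpha)$ and the corresponding coordinates of $(z_0,x)$, which is an affine function of $(z_0,x)$. There are $H\le2^kc$ hidden units, and we take $\beta=\nu+H$. Give $z_0$ the bias $t-\beta c$, and give the other visible units no bias.

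A hidden unit contributes $e^\beta$ if $\mathrm{dist}=0$ and $1$ otherwise, in each case up to a factor in $[1,1+e^{-\beta}]$. Let $u(x)$ be the number of clauses that $x$ violates. Up to a factor $1+o(1)$, uniformly as $\nu\to\infty$, the weight of $(0,x)$ is $1$ and the weight of $(1,x)$ is $e^{t-\beta u(x)}$.

Suppose there are $s\ge1$ satisfying assignments. The states with $z_0=0$ have total weight $(1+o(1))2^\nu$. Among the states with $z_0=1$, the satisfying ones have total weight $(1+o(1))se^t$, and the others have total weight $o(e^t)$.

Fix $p\in(\epsilon,1)$. As $1\le s\le2^\nu$, some multiple $t$ of $1/\nu$ in $[-\nu,\nu]$ gives
$$Q[z_0=1]=p+o(1),\qquad Q[z_0=1,\ u(x)=0]=p+o(1).$$
Given $z_0=0$, the divergence of $x$ from uniform is $o(1)$. The chain rule therefore yields $D_{\mathrm{vis}}\le(p+o(1))\nu$.

Now run the sampler on each of the $O(\nu^2)$ values of $t$, and stop each run after $4/(p-\epsilon)$ times the promised expected runtime. For the right $t$ and large $\nu$, Markov's inequality shows that we obtain a satisfying assignment with probability at least $(p-\epsilon)/2$. A constant number of repetitions decides satisfiability.

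For part 1, choose $\epsilon<p<p'<1$ with $(1-\eta)p'/\epsilon<1$, and set $d=p'\nu$. We solve $k$-SAT in time $\exp_2((1-\eta)p'\nu/\epsilon)\,\mathrm{poly}(\nu)$ for every fixed $k$, contradicting SETH. For part 2, take $k=3$ and $d=2M=O(\nu+c)$, which is at least $D$. ∎

## V. Removing the Error from the Exponent

The reduction relies on many hidden units that are almost always off, and $D$ charges about one bit for each. We now show that no RBM can hide a hard problem without paying such a charge.

**Theorem V.1.** *Given $\theta$, one can compute in polynomial time a number $\kappa\le4000D+30$ and a description of a distribution $G$ such that*
$$D_\infty[\bar Q\|G]\le\kappa.$$
*Sampling from $G$ and evaluating its mass function take polynomial time. Such a proposal can also be computed, with the same $\kappa$, after changing the biases arbitrarily or conditioning on the values of any set of units.*

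We have not optimised the constants. The proof converts (3) into a matrix inequality, and then reads the proposal off a Cholesky factor.

*The interactions among light units.* Linear response theory approximates the inverse covariance matrix of a Boltzmann machine by a diagonal matrix minus $J$ [18]. We prove a one-sided inequality of this form, with an error controlled by the $\tau_i$. It uses the following estimate, proved in Appendix A.

**Lemma V.2.** *If $i$ is light, then $\sum_{j\text{ light}}J_{ij}^2\le8\tau_i$.*

**Proposition V.3.** *Let $B$ be any set of light units, let $C=\mathbb E_{\bar Q}[\sigma_B\sigma_B^\top]$, and let $T=\mathrm{diag}(\tau_i)_{i\in B}$. Then*
$$C^{-1}\preceq I+12T-J_B. \tag{4}$$

*Proof.* The matrix $C$ is invertible because $\bar Q$ has full support. Put $s_i=\sigma_i-m_i$. For a function $f$ of the spins, let $\partial_if=\frac12(f|_{\sigma_i=1}-f|_{\sigma_i=-1})$. Conditioning on all spins except $\sigma_i$ gives
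$$\mathbb E[s_if]=\mathbb E[v_i\,\partial_if].$$
Let $V=I-T$ and $F=\mathbb E[s_Bs_B^\top]$. This identity shows that $\mathbb E[s_B\sigma_B^\top]=V$, that $F_{ii}=V_{ii}$, and that $F_{ij}=-\mathbb E[v_i\,\partial_im_j]$ for $i\ne j$.

As in the Cramér–Rao bound, the second moment matrix of $V^{-1}s_B-C^{-1}\sigma_B$ is positive semidefinite. Expanding it gives
$$C^{-1}\preceq V^{-1}FV^{-1}. \tag{5}$$

Next, we bound $F$. Flipping $\sigma_i$ changes $\ell_j$ by $-2J_{ij}\sigma_i$. Since $|\tanh''|\le1$, Taylor's theorem at $\ell_j$ gives $|\partial_im_j-J_{ij}v_j|\le J_{ij}^2$. Let $\Gamma$ be the covariance matrix of $(v_i)_{i\in B}$, so that $\mathbb E[v_iv_j]=V_{ii}V_{jj}+\Gamma_{ij}$. Then
$$F=V-VJ_BV-J_B\circ\Gamma+E,$$
where $E$ is symmetric and $|E_{ij}|\le J_{ij}^2$. By Lemma V.2 and diagonal dominance, $E\preceq8T$.

Let $\lambda$ be the operator norm of $J_B$. The Schur product theorem gives $(\lambda I+J_B)\circ\Gamma\succeq0$. Since $\Gamma_{ii}\le\mathbb E[m_i^4]\le\tau_i$, it follows that $-J_B\circ\Gamma\preceq\lambda T$. Substituting into (5) and using $V\succeq\frac{19}{20}I$, we obtain
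$$C^{-1}\preceq V^{-1}+(8+\lambda)TV^{-2}-J_B\preceq I+(10+1.2\lambda)T-J_B.$$

It remains to bound $\lambda$. By (1), it is the largest eigenvalue of $J_B$. As $C^{-1}\succeq0$, the last display forces $\lambda\le1+(10+1.2\lambda)/20$. Hence $\lambda\le1.6$, and (4) follows. ∎

*Certificates.* Order the units arbitrarily. For a set of units $R$ and a vector $\delta\in\mathbb R_{\ge0}^R$, write
$$N(R,\delta)=I+\mathrm{diag}(\delta)-J_R.$$

**Definition V.4.** The pair $(R,\delta)$ is a *certificate* if there is a strictly lower triangular matrix $L$ with
$$(I-L)^\top(I-L)\preceq N(R,\delta). \tag{6}$$
Its *cost* is $\kappa=n-|R|+3|\delta|+3$. The empty set is a certificate of cost $n+3$.

Every positive definite matrix $N$ has a Cholesky factorisation $(I-L)^\top\Lambda(I-L)$, with $L$ strictly lower triangular and $\Lambda$ diagonal. The diagonal entries, called the pivots, satisfy
$$\Lambda_i=\min\{x^\top Nx:\ x_i=1,\ x_j=0\text{ for }j<i\}. \tag{7}$$
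Thus $(R,\delta)$ is a certificate precisely when $N(R,\delta)$ is positive definite and all its pivots are at least one. By (7), a certificate remains one when we restrict it to a subset of $R$.

Since $C$ has unit diagonal, Cauchy–Schwarz gives $x^\top C^{-1}x\ge x_i^2$. So the pivots of $C^{-1}$ are at least one, and by (3) and (4) the light units form a certificate of cost $O(D+1)$, with $\delta_i=12\tau_i$.

This certificate is defined through $\bar Q$, which we cannot yet sample. In Appendix B, we find a comparable one by semidefinite programming.

**Proposition V.5.** *Given only $J$, one can compute in polynomial time a certificate of cost at most $\min\{4000D+30,\ n+3\}$.*

*From a certificate to a proposal.* We recentre the spins at an approximate fixed point and bound the normalising constant by Jensen's inequality, as is done in [15]. The proposal is autoregressive, like the learned samplers of [19], with $L$ as its weight matrix.

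**Lemma V.6.** *Let $(R,\delta)$ be a certificate with $|\delta|\le n$. For any $f\in\mathbb R^R$, define $w_f(\sigma)=\exp(\frac12\sigma^\top J_R\sigma+f^\top\sigma)$ on $\{\pm1\}^R$. In polynomial time, one can compute a number $Z_f\le\sum_\sigma w_f(\sigma)$ and an autoregressive distribution $G_f$ such that*
$$w_f(\sigma)\le e^{2|\delta|+2}\,Z_f\,G_f(\sigma)\quad\text{for every }\sigma.$$

*Proof.* In Appendix C, we compute a vector $\phi$ such that $\mu=\tanh\phi$ and $\zeta=f+J_R\mu-\phi$ satisfy $\|\zeta\|_1\le1$. Let $\pi$ be the product law with mean $\mu$, and put $\xi=\sigma-\mu$. Expanding the exponent around $\mu$ gives
$$w_f(\sigma)=Z_f\,\pi(\sigma)\exp\big(\tfrac12\xi^\top J_R\xi+\zeta^\top\xi\big),$$
where
$$Z_f=\exp\big(\tfrac12\mu^\top J_R\mu+(f-\phi)^\top\mu\big)\prod_i2\cosh\phi_i.$$
As $J_R$ has zero diagonal, $\frac12\xi^\top J_R\xi+\zeta^\top\xi$ has mean zero under $\pi$. Jensen's inequality gives $\sum_\sigma w_f(\sigma)\ge Z_f$.

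Take $L$ as in (6) and put $t=L\xi$, so that $t_i$ depends only on the spins before $i$. Let $G_f$ draw the spins in order, choosing $\sigma_i$ with probability proportional to $e^{(\phi_i+t_i)\sigma_i}$. Then
$$\frac{G_f(\sigma)}{\pi(\sigma)}=\prod_i\frac{e^{t_i\xi_i}}{\psi_i(t_i)},\qquad\text{where }\psi_i(u)=\mathbb E_\pi[e^{u\xi_i}].$$
Hoeffding's lemma gives $\psi_i(u)\le e^{u^2/2}$. Using $|\xi_i|\le2$ and then (6),
$$\begin{aligned}\ln\frac{w_f(\sigma)}{Z_fG_f(\sigma)}&\le\tfrac12\xi^\top J_R\xi-\xi^\top L\xi+\tfrac12\|L\xi\|_2^2+2\\&=\tfrac12\xi^\top\big(J_R+(I-L)^\top(I-L)-I\big)\xi+2\\&\le\tfrac12\sum_i\delta_i\xi_i^2+2\le2|\delta|+2.\qquad∎\end{aligned}$$

*Proof of Theorem V.1.* Take the certificate of Proposition V.5. Let $\kappa$ be its cost and let $S$ be the complement of $R$.

Given $\sigma_S$, the law of $\sigma_R$ is proportional to $w_f$, where $f_i=g_i+\sum_{j\in S}J_{ij}\sigma_j$. Let $G$ draw $\sigma_S$ uniformly and then draw $\sigma_R$ from $G_f$. By Lemma V.6,
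$$\bar Q(\sigma)\le\bar Q(\sigma_R\mid\sigma_S)\le e^{2|\delta|+2}\,2^{|S|}\,G(\sigma)\le2^\kappa G(\sigma).$$
The certificate does not involve the biases. If we condition on some units, we delete them from $R$ and $S$, absorb them into $f$, and use the restricted certificate. ∎

**Corollary V.7.** *For $\bar Q$, and for any of its conditionals as above, one can:*

1. *draw an exact sample in expected time $2^{O(D)}\mathrm{poly}(|\theta|)$;*
2. *draw an $\epsilon$-approximate sample in fixed time $2^{O(D)}\ln(2/\epsilon)\,\mathrm{poly}(|\theta|)$;*
3. *for $\eta,\gamma\in(0,1)$, estimate the normalising constant within a factor $e^{\pm\eta}$, with failure probability at most $\gamma$, in fixed time $2^{O(D)}\eta^{-2}\ln(2/\gamma)\,\mathrm{poly}(|\theta|)$.*

*None of these algorithms needs to know $D$.*

*Proof.* For each of the $2^{|S|}\le2^\kappa$ values of $\sigma_S$, multiply $Z_f$ by $\exp(\frac12\sigma_S^\top J_S\sigma_S+g_S^\top\sigma_S)$, and let $Z_0$ be the sum of the results. Lemma V.6 gives $Z_0\le Z$ and $w\le2^\kappa Z_0G$.

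Draw $\sigma\sim G$ and accept it with probability $w(\sigma)/(2^\kappa Z_0G(\sigma))$. Each trial succeeds with probability at least $2^{-\kappa}$, and the accepted sample is exact. This proves part 1. Stopping after $\lceil2^\kappa\ln(1/\epsilon)\rceil$ trials proves part 2.

For part 3, note that under $G$ the ratio $w/G$ has mean $Z$ and lies in $(0,2^\kappa Z]$. Apply the multiplicative Chernoff bound to its sample mean. The same arguments apply to the conditionals. ∎

## VI. Approximate Channel Simulation with the New Sampler

The proposal $G$ depends on $\theta$, so Bob cannot use it as a coding distribution. Alice will instead use it privately to estimate marginals, and will encode the sample against $P$ in blocks. Coding in blocks is standard [20], as is correcting estimated marginals by rejection [21]. We let the block boundaries depend on the sample, so that every block has a bounded density ratio even when the sample is a rare one.

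**Theorem VI.1.** *Suppose that Alice knows $\theta$, $\epsilon$ and a number $d\ge D$, that Bob knows only $M$, and that they share uniform random bits. There is a prefix-free protocol that gives Bob an $\epsilon$-approximate sample from $Q$, has expected message length at most $D_{\mathrm{vis}}+O(\log M)$, and always terminates within time $2^{O(d)}\mathrm{poly}(|\theta|,\ln(1/\epsilon))$.*

*Proof. Estimating marginals.* Put $\epsilon'=\frac12\min\{\epsilon,1/M\}$. For a prefix $u$ of the visible layer, let $Z(u)$ be the total weight of the states that extend it. By Corollary V.7, Alice can compute an estimate $\hat Z(u)$ within a factor $e^{\pm1/M}$, with failure probability at most $\epsilon'2^{-M-1}$.

She computes each estimate on first use and stores it. For the analysis, we may regard all the estimates as drawn in advance. They are all accurate with probability at least $1-\epsilon'$, and until the last step of the proof we fix such a collection.

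Define a law $Q'$ by letting the bit after $u$ equal $x$ with probability $\hat Z(ux)/(\hat Z(u0)+\hat Z(u1))$. For every prefix $u$ and continuation $y$,
$$e^{-2}\le Q'(y\mid u)/Q(y\mid u)\le e^2. \tag{8}$$

*Encoding a block.* Let $\mathrm{len}(y)$ be the length of $y$, and put $r(y\mid u)=2^{\mathrm{len}(y)}Q'(y\mid u)$. A *block* after $u$ is a continuation $y$ that ends the first time either $r(y\mid u)\ge2^{d+8}$ or $uy$ has length $M$.

The blocks form a complete prefix-free set. Hence $Q'(\cdot\mid u)$ and $2^{-\mathrm{len}(\cdot)}$ are both probability distributions on them. Their ratio is at most $2^{d+9}$, because appending a bit at most doubles $r$.

Alice truncates each string in a shared sequence of uniform $M$-bit strings to a block, and applies A\* coding to these proposals. She describes the selected block by its length and by its index $N$ in the Elias delta code, which takes $\log_2N+2\log_2(\log_2N+1)+O(1)$ bits. Bob can then recover the block. By (2), Jensen's inequality and $r\le2^M$, the expected cost given the block is at most $\log_2(1+r)+O(\log M)$. Repeating with fresh shared strings produces $z\sim Q'$.

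*Correcting the law.* Alice computes $Z(z)$ exactly, and accepts $z$ with probability
$$\frac{Z(z)}{e^3\,\hat Z(\varnothing)\,Q'(z)}\in[e^{-6},1].$$
If she rejects, she starts a fresh attempt. She transmits only the number of the successful attempt, which takes $O(1)$ bits on average, and the descriptions of its blocks. The accepted $z$ has law $Q$. Given $z$, the descriptions have the same law as in a single attempt.

*Message length.* Suppose that $z\sim Q$ splits into $K$ blocks with ratios $r_1,\dots,r_K$. Then
$$\sum_{k=1}^K\log_2(1+r_k)=\log_2\big(2^MQ'(z)\big)+\sum_{k=1}^K\log_2(1+1/r_k).$$
By Gibbs' inequality, the first term on the right has mean at most $D_{\mathrm{vis}}$. By (8), the conditional mean of $1/r_k$ given the earlier blocks is at most $e^2$. So the last sum has mean at most $\log_2(1+e^2)\,\mathbb E[K]\le4\,\mathbb E[K]$.

Every block except the last has $r_k\ge2^{d+8}$. Therefore
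$$(d+8)(\mathbb E[K]-1)\le\mathbb E\Big[\sum_{k=1}^K\log_2(1+r_k)\Big]\le D_{\mathrm{vis}}+4\,\mathbb E[K].$$
Since $D_{\mathrm{vis}}\le d$, this gives $\mathbb E[K]\le2$. The expected length is thus at most $D_{\mathrm{vis}}+O(\log M)$.

*Fixing the runtime.* Allow $O(\ln(1/\epsilon'))$ attempts, and $O(2^d\ln(M/\epsilon'))$ proposals in each run of A\* coding. Both counts have geometric tails, so with accurate estimates we can ensure that some limit is reached with probability at most $\epsilon'$. In that case Alice sends a flag and Bob outputs a fixed string. The total error is at most $2\epsilon'\le\epsilon$.

Finally, Alice caps acceptance probabilities at one, and sends $z$ verbatim behind another flag whenever that is shorter. Inaccurate estimates then add at most $\epsilon'(M+2)=O(1)$ to the expected length. ∎

## VII. Discussion and Future Work

We have determined how the cost of simulating an RBM depends on its KL divergence from the uniform distribution. In terms of the visible units, the optimal exponent is $D_{\mathrm{vis}}/\epsilon$ under SETH. In terms of all the units, it is $\Theta(D)$ under ETH, and exact sampling attains the same order. The upper bounds are unconditional.

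The constant in Theorem V.1 is far too large for practical use, although the algorithm reports the value of $\kappa$ that it achieves on each instance. It also remains open whether the redundancy in Theorem VI.1 can be reduced to $O(\log(D_{\mathrm{vis}}+2))$ at the same runtime. Finally, we used the two-layer structure in (1), (3) and Lemma V.2, and we do not know whether every Ising model can be sampled in time $2^{O(D)}$ times a polynomial.

## Appendix A. Bounding the Couplings of a Light Unit

*Proof of Lemma V.2.* Let $\rho^2=\sum_{j\text{ light}}J_{ij}^2$ and $t=1/\max\{1,\rho\}$. Condition on the layer containing $i$. The spins in the other layer are then independent, and the characteristic function of $\sigma_j$ at $x$ has squared modulus $1-v_j\sin^2x$.

For light $j$ we have $|tJ_{ij}|\le1$, and $\sin^2x\ge0.7x^2$ on $[-1,1]$. Put
$$u=t^2\sum_{j\text{ light}}v_jJ_{ij}^2\in[0,1].$$
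Bounding the factors from heavy units by one, we find
$$\mathbb E[\cos(t\ell_i)\mid\text{layer of }i]\le e^{-0.35u}\le1-0.29u.$$
Since $\mathbb E[v_j]\ge0.95$ for light $j$, we have $\mathbb E[u]\ge0.95\min\{1,\rho^2\}$. On the other hand, for every real $x$,
$$1-\cos(tx)\le\min\{2,\ x^2/2\}\le\frac{2\tanh^2x}{\tanh^22}\le2.16\tanh^2x.$$
Setting $x=\ell_i$ and taking expectations gives
$$0.29\cdot0.95\min\{1,\rho^2\}\le2.16\,\tau_i.$$
Hence $\min\{1,\rho^2\}\le8\tau_i$. As $8\tau_i<1$, the minimum equals $\rho^2$. ∎

## Appendix B. Finding a Cheap Certificate

*Repairing small pivots.* We first show that it suffices to control the product of the pivots.

**Lemma B.1.** *If $N(R,\delta)$ is positive definite with determinant at least one, then there is a certificate $(R,\delta')$ with $|\delta'|\le2|\delta|$.*

*Proof.* Let $\Lambda_i$ be the pivots, and put $\delta_i'=\delta_i+\max\{0,1-\Lambda_i\}$. By (7), every pivot of $N(R,\delta')$ is at least one. Also by (7), $\Lambda_i\le1+\delta_i$. It follows that $\delta_i'-\delta_i\le\ln((1+\delta_i)/\Lambda_i)$. Summing over $i$,
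$$|\delta'|-|\delta|\le|\delta|-\ln\det N(R,\delta)\le|\delta|.\qquad∎$$

*The algorithm.* We remove units by a charging rule modelled on the primal–dual algorithm for vertex cover [22]. Start with all units in $R$, each with load zero. While $R$ is nonempty, perform the following round.

1. Compute and store a certificate $(R,\hat\delta)$ with $|\hat\delta|$ within $1$ of the minimum for this $R$.
2. Compute $\delta>0$ with $N(R,\delta)\succeq0$, such that $|\delta|$ is within $1$ of the minimum over all $\delta\ge0$ satisfying this constraint.
3. Increase the load of each $i\in R$ at rate $\delta_i$ until some load reaches $1$. Remove the units with load $1$ from $R$.

Return the cheapest stored certificate, or the empty certificate if it is cheaper.

There are at most $n$ rounds. Steps 1 and 2 are semidefinite programs, because (6) is equivalent to
$$\begin{pmatrix}N(R,\delta)&(I-L)^\top\\I-L&I\end{pmatrix}\succeq0.$$
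Both programs are strictly feasible at $L=0$ and $\delta_i=1+\sum_j|J_{ij}|$. Taking traces in (6) gives $\|L\|_F^2\le|\delta|$, so the search can be confined to a ball whose radius has polynomial bit length. The ellipsoid method therefore finds feasible solutions of the required accuracy in polynomial time [23].

*Proof of Proposition V.5.* The idea is that whenever $|\delta|$ is large in Step 2, a constant fraction of it lies on heavy units.

Consider one round. Let $U$ and $B$ be the heavy and light units in $R$, and let $N=N(R,\delta)$ be the matrix from Step 2. Put $\delta^0=(12\tau_i)_{i\in B}$ and $N^0=N(B,\delta^0)$. Proposition V.3 gives $N^0\succeq C^{-1}\succ0$.

Evaluate the quadratic form of $N$ at $(2x_U,x_B)$ and that of $N^0$ at $x_B$. Their average is
$$2x_U^\top N_{UU}x_U+2x_U^\top N_{UB}x_B+\tfrac12x_B^\top(N_{BB}+N^0)x_B\ge0.$$
Since $N_{UU}\succeq0$, (1) gives $N_{UU}\preceq2(I+\mathrm{diag}(\delta_U))$. Apply this to one of the two copies of $N_{UU}$ above. We conclude that $N(R,\delta')\succeq0$, where
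$$\delta'_i=3\delta_i+2\ \text{ on }U,\qquad\delta'_i=\tfrac12(\delta_i+\delta_i^0)\ \text{ on }B.$$
Near-optimality gives $|\delta|\le|\delta'|+1$. Rearranging, and using (3) with $|U|\le20\sum_{i\in U}\tau_i$,
$$|\delta|\le5|\delta_U|+4|U|+|\delta^0|+2\le5|\delta_U|+240D+2. \tag{9}$$

Call the round *good* if $|\delta|\le480D+4$. In any other round, (9) gives $|\delta_U|\ge|\delta|/10$, so at least a tenth of the new load goes to heavy units.

Loads never exceed one, and there are at most $60D$ heavy units. Until the first good round, the total load is therefore at most $600D$, and so at most $600D$ units have been removed. If no round is good, then $n\le600D$ and the empty certificate suffices.

Otherwise, consider the first good round, and let $N'=N+\mathrm{diag}(\mathbf 1_U,\delta^0)$. Its block on $B$ satisfies $N'_{BB}\succeq N^0\succeq C^{-1}$. Hadamard's inequality gives $\det C\le1$, so $\det N'_{BB}\ge1$.

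Moreover, $N'-\mathrm{diag}(\mathbf 1_U,0)\succeq0$, so the Schur complement of $N'_{BB}$ in $N'$ is at least $I$. Hence $N'$ is positive definite and $\det N'\ge1$. By Lemma B.1, the certificate stored in this round has
$$|\hat\delta|\le2\big(|\delta|+|U|+|\delta^0|\big)+1\le2(480D+4+60D)+1=1080D+9.$$
Its cost is at most $600D+3(1080D+9)+3\le4000D+30$. ∎

## Appendix C. Computing the Approximate Fixed Point

We construct the vector $\phi$ used in Lemma V.6. The $2\times2$ minors of $N(R,\delta)\succeq0$ give $|J_{ij}|\le1+n$ for $i,j\in R$. Hence $\sum_{i,j\in R}|J_{ij}|\le W$, where $W=n^2(n+1)$.

Let $\mathrm{kl}(x,y)$ be the KL divergence, in nats, between spins with means $x$ and $y$. Consider the mean-field objective
$$\Psi(x)=\tfrac12x^\top J_Rx-\sum_i\mathrm{kl}(x_i,\tanh f_i),\qquad x\in(-1,1)^R.$$
We have $\Psi\le W/2$ everywhere, and $\Psi\ge-W/2$ at the starting point $x=\tanh f$.

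Put $x'=\tanh(f+J_Rx)$. As a function of $x_i$ alone, $\Psi$ equals a constant minus $\mathrm{kl}(x_i,x_i')$. By Pinsker's inequality, replacing $x_i$ with $x_i'$ increases $\Psi$ by at least $(x_i-x_i')^2/2$.

Make such a replacement, one coordinate at a time, whenever $|x_i-x_i'|>1/W$. The process stops after at most $2W^3$ updates, however large $f$ is. At that point, set $\phi=f+J_Rx$. Then $\mu=x'$, and
$$\|\zeta\|_1=\|J_R(x'-x)\|_1\le W\cdot\frac1W=1.\qquad∎$$
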